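# On Convex Merit Functions for Nonmonotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study merit functions ψ(x, Mx+q) for linear complementarity problems in dimension n ≥ 2, where ψ is continuous, nonnegative and zero exactly on the complementarity set. We ask when a single ψ gives a convex merit function for all P∗(κ)-matrices M and all q. On the whole space, even quasiconvexity forces κ = 0, the monotone case. On the feasible set, however, we construct a convex and continuously differentiable merit function for every κ < 1/(4√n). This order is optimal, since quasiconvexity on the feasible set is impossible for κ ≥ 2/√(n−1). We also show that star-quasiconvexity on the feasible set is attainable exactly when κ ≤ n/(4(n−1)).

**Keywords** Complementarity function · Merit function · Generalized convexity · Sufficient matrix · Homogeneous function

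**Mathematics Subject Classification** 90C33 · 26B25

## 1 Introduction

Since the work of Mangasarian [1], complementarity functions have been used to turn complementarity problems into equations and minimization problems. One would like the resulting merit function to be convex. Miri and Effati [2] proved that no NCP function is pseudoconvex, so that none is both convex and differentiable. Huang et al. [3] extended the latter fact to general cones.

For a linear complementarity problem (LCP), however, convexity is needed only along the affine space $y=Mx+q$. For instance, the gap $x^T(Mx+q)$ is convex when $M$ is monotone, and Peng [4] gave conditions for the convexity of the implicit Lagrangian. It is natural to ask whether monotonicity is the limit.

Several consequences of convexity survive for the sufficient matrices of Cottle et al. [5]: the solution set is convex, and the KKT points of the gap on the feasible set are solutions. Väliaho [6] showed that these matrices form the union of the classes $P_*(\kappa)$ of Kojima et al. [7], where $P_*(0)$ is the monotone class. Interior point methods solve such problems in time polynomial in $\kappa$ and the input size [7]; see [8, 9] for recent improvements. To our knowledge, no convex merit function was known for any class $P_*(\kappa)$ with $\kappa>0$.

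We prove that such functions exist. For example, with $y=Mx+q$, the function

$$\frac{(x^Ty)^2}{\sqrt{x_1y_1}+\dots+\sqrt{x_ny_n}}\tag{1}$$

is convex on the feasible set for every $q$ and every $M\in P_*(\kappa)$ with $\kappa\le 1/(4+8\sqrt n)$. This includes matrices that no positive diagonal scaling makes monotone. We then find how far convexity can be pushed by any continuous nonnegative complementarity function, separable or not, that serves the whole class $P_*(\kappa)$. For $n\ge2$, the answers are as follows.

| Property of the merit function | Supremum of admissible $\kappa$ |
|---|---|
| convex, pseudoconvex or quasiconvex on $\mathbb R^n$ or $\mathbb R^n_+$ | $0$ |
| convex, pseudoconvex or quasiconvex on the feasible set | between $\frac1{4\sqrt n}$ and $\frac2{\sqrt{n-1}}$ |
| star-convex or star-quasiconvex on the feasible set | $\frac n{4(n-1)}$ |

The nonexistence proofs replace the single midpoint argument of [2] by chains of segments. The use of such chains is borrowed from the theory of separate convexity [10, 11].

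Section 2 fixes the terminology, and Sect. 3 treats unconstrained merit functions. The convex merit functions are constructed in Sect. 4. Section 5 concerns star-convexity and homogeneity. Section 6 shows that the order $n^{-1/2}$ cannot be improved, and Sect. 7 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, $\kappa\ge0$ and $K:=1+4\kappa$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $u\circ v$ is the componentwise product. Put

$$\Omega:=\mathbb R^n_+\times\mathbb R^n_+,\qquad \Gamma:=\{(x,y)\in\Omega:\ x^Ty=0\}.$$

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, a vector $x$ is *feasible* iff $(x,Mx+q)\in\Omega$. It *solves* the LCP iff $(x,Mx+q)\in\Gamma$.

**Definition 2.1** ([7]) For $u,v\in\mathbb R^n$, let

$$Q(u,v):=K\sum_i(u_iv_i)^+-\sum_i(u_iv_i)^-.$$

An $n\times n$ matrix $M$ belongs to $P_*(\kappa)$ iff $Q(u,Mu)\ge0$ for all $u$. The least such $\kappa$ is the *handicap* of $M$. The matrix is *monotone* iff $u^TMu\ge0$ for all $u$.

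**Definition 2.2** Let $Z$ be $\Omega$, $\mathbb R^n_+\times\mathbb R^n$ or $\mathbb R^n\times\mathbb R^n$. A *complementarity function on $Z$* is a continuous function $\psi:Z\to[0,\infty[$ whose zero set is $\Gamma$. Its *merit functions* are

$$\Psi_{M,q}(x):=\psi(x,Mx+q),$$

defined on the convex set $\{x:(x,Mx+q)\in Z\}$.

Every continuous NCP function $\varphi$ gives the example $\sum_i\varphi(x_i,y_i)^2$. When $Z=\Omega$, the domain of $\Psi_{M,q}$ is the feasible set.

Recall that a function on a convex set is *quasiconvex* iff its value on each segment is at most the larger endpoint value. A differentiable $f$ is *pseudoconvex* iff $f(x')<f(x)$ implies $\nabla f(x)^T(x'-x)<0$. Differentiable convex functions are pseudoconvex, and pseudoconvex functions are quasiconvex. We call $\psi$ *homogeneous of degree $\alpha$* iff $\psi(\lambda z)=\lambda^\alpha\psi(z)$ for all $z$ and all $\lambda>0$.

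**Definition 2.3** A complementarity function is *convex (pseudoconvex, quasiconvex) for a class $\mathcal M$ of matrices* iff $\Psi_{M,q}$ has this property for all $M\in\mathcal M$ and all $q$.

**Remark 2.1** The function $\psi$ may depend on the class, but not on the individual problem. Some restriction of this kind is needed, since the distance to a nonempty convex solution set is always convex.

The next lemma tells us which segments occur in $P_*(\kappa)$ problems.

**Lemma 2.1** *If $z,z'\in\mathbb R^n\times\mathbb R^n$ and $Q(z-z')>0$, then $z$ and $z'$ lie on the graph of $x\mapsto Mx+q$ for some $M\in P_*(\kappa)$ and some $q$.*

*Proof* Write $z-z'=(u,v)$. Let $D$ be diagonal, with $d_i=K$ if $u_iv_i>0$ and $d_i=1$ otherwise. Then $w:=Dv$ satisfies $u^Tw=Q(u,v)>0$. The BFGS matrix

$$B:=I-\frac{uu^T}{u^Tu}+\frac{ww^T}{u^Tw}$$

is positive definite, and $Bu=w$. Thus $M:=D^{-1}B$ maps $u$ to $v$. Since $1\le d_i\le K$, we have $Q(p,Mp)\ge p^TDMp\ge0$ for all $p$. Finally, take $q=y-Mx$, where $z=(x,y)$. □

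## 3 Nonexistence of Quasiconvex Unconstrained Merit Functions

Call a class $\mathcal M$ *invariant* iff $EME\in\mathcal M$ for all $M\in\mathcal M$ and all nonsingular diagonal $E$. Every class $P_*(\kappa)$ is invariant. In this section we show that, for invariant classes, unconstrained merit functions cannot go beyond monotonicity up to one fixed scaling.

**Theorem 3.1** *For a nonempty invariant class $\mathcal M$ of $n\times n$ matrices, the following are equivalent:*

1. *some continuously differentiable complementarity function on $\mathbb R^n\times\mathbb R^n$ is convex for $\mathcal M$;*
2. *some complementarity function on $\mathbb R^n_+\times\mathbb R^n$ is quasiconvex for $\mathcal M$;*
3. *there is a positive diagonal matrix $D$ such that $DM$ is monotone for every $M\in\mathcal M$.*

*Proof* Statement 1 implies statement 2 by restriction. Statement 3 implies statement 1 by taking

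$$\psi(x,y)=\big((x^TDy)^+\big)^2+\|x^-\|^2+\|y^-\|^2.$$

Now let $\psi$ be as in statement 2, and put

$$T:=\{u\circ Mu:\ M\in\mathcal M,\ u_i\ne0\text{ for all }i\}.$$

This set is closed under positive multiples. Moreover, $u\circ Mu=(UMU)\mathbf 1$ for $U=\operatorname{diag}(u)$. Hence $\psi$ is quasiconvex on every segment of its domain with direction $(c\mathbf 1,\tau)$, where $c>0$ and $\tau\in T$.

Let $C$ be the closed convex cone generated by $T$. Suppose that $-p\in C$ for some $p\ge0$, $p\ne0$. Given $\delta>0$, choose $\tau^1,\dots,\tau^k\in T$ with $\|p+\sum_l\tau^l\|<\delta$. Let $\pi^0,\dots,\pi^{N-1}$ be the list $\tau^1/J,\dots,\tau^k/J$ repeated $J$ times, and set

$$y^0=0,\qquad y^{j+1}=y^j-\pi^j.$$

Then $\|y^N-p\|<\delta$. For large $J$, all the points $y^j-2\pi^j$ lie within $2\delta$ of the segment $[0,p]$. Define

$$z^j:=(2^{N-j}\mathbf 1,\ y^j),\qquad o^j:=(0,\ y^j-2\pi^j).$$

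The point $z^{j+1}$ is the midpoint of $z^j$ and $o^j$, and $z^j-o^j=(2^{N-j}\mathbf 1,2\pi^j)$. Since $z^0\in\Gamma$, induction gives

$$\psi(\mathbf 1,y^N)\le\max_j\psi(o^j).$$

The continuous function $\psi$ vanishes on the compact set $\{0\}\times[0,p]$. Letting $\delta\to0$, we obtain $\psi(\mathbf 1,p)=0$. This is impossible, because $(\mathbf 1,p)\notin\Gamma$.

Thus $C$ is disjoint from the compact convex set $\{-p:\ p\ge0,\ \mathbf 1^Tp=1\}$. Strict separation gives a vector $d>0$ with $d^T\tau\ge0$ on $C$. For $D=\operatorname{diag}(d)$ and $M\in\mathcal M$, we get $u^TDMu\ge0$ on a dense set of vectors $u$, and hence for all $u$. □

**Corollary 3.1** *If $\kappa>0$, then no complementarity function on $\mathbb R^n\times\mathbb R^n$ or on $\mathbb R^n_+\times\mathbb R^n$ is quasiconvex for $P_*(\kappa)$.*

*Proof* The matrices $Ke_1e_2^T-e_2e_1^T$ and $e_1e_2^T-Ke_2e_1^T$ belong to $P_*(\kappa)$. A common $D$ would satisfy $Kd_1=d_2$ and $d_1=Kd_2$, which forces $K=1$. □

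## 4 Convexity and Differentiability on the Feasible Set

The preceding proof uses points at which $y$ has negative components. We now show that the obstruction disappears on $\Omega$ when $\kappa$ is small.

The idea is to subtract a multiple of $\sum_i\sqrt{x_iy_i}$ from the gap. For $a,b>0$, the second derivative of $\sqrt{ab}$ in the direction $(u,v)$ is

$$-\frac{(bu-av)^2}{4(ab)^{3/2}}\le-\frac{(uv)^-}{\sqrt{ab}}.\tag{2}$$

So the subtraction adds curvature in the coordinates where the gap loses it.

To obtain differentiability on the boundary as well, we regularize $\sqrt{ab}$. Let $\omega(\sigma):=2-\operatorname{sech}(\sigma/2)$ and fix $\eta\ge0$. For $a,b\ge0$ and $t>0$, put

$$g(a,b,t):=\inf_{\sigma\in\mathbb R}H(\sigma),\qquad H(\sigma):=\tfrac12(e^\sigma a+e^{-\sigma}b)+\eta t\,\omega(\sigma).$$

The function $g$ is homogeneous of degree one in $(a,b,t)$, and $g=\sqrt{ab}$ when $\eta=0$. Subscripts of $g$ denote partial derivatives.

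**Lemma 4.1** *Let $\eta>0$. Then $g$ is smooth on $\mathbb R^2_+\times\,]0,\infty[$, including the points with $ab=0$, and:*

1. *$\eta t\le g\le\sqrt{ab}+2\eta t$, $\ \eta\le g_t\le2\eta$, and $tg_{tt}\ge-\eta$;*
2. *the second derivative of $g(\cdot,\cdot,t)$ in the direction $(u,v)$ is at most $-(uv)^-/(\sqrt{ab}+\eta t)$;*
3. *$|g_a|+|g_b|\le C\big(1+(a^2+b^2)/t^2\big)$, where $C$ depends only on $\eta$.*

*Proof* Put $\chi=\operatorname{sech}(\sigma/2)$ and $\zeta=|\tanh(\sigma/2)|$. Then $|\omega'|=\chi\zeta/2$ and $|\omega'|+\omega''=\chi(1+2\zeta-2\zeta^2)/4$. Therefore

$$0<|\omega'|+\omega''\le1,\qquad(\omega')^2\le|\omega'|+\omega''.\tag{3}$$

Moreover, $\omega'$ has the sign of $\sigma$, and $|\omega'|\ge e^{-|\sigma|/2}/4$ for $|\sigma|\ge2$. So $H'$ has the sign of $\sigma$ for large $|\sigma|$, and $H$ has a critical point.

At any critical point, $\frac12(e^\sigma a+e^{-\sigma}b)=\sqrt{ab+(\eta t\omega')^2}$. Hence, by (3),

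$$0<\eta t(|\omega'|+\omega'')\le H''\le\sqrt{ab}+\eta t.\tag{4}$$

It follows that the critical point is unique and is the minimizer. By the implicit function theorem, it depends smoothly on $(a,b,t)$.

At this point, $g_t=\eta\omega$ and $g_{tt}=-(\eta\omega')^2/H''$. Together with $1\le\omega\le2$, (3) and (4), this gives part 1. The second derivative in part 2 equals

$$-\frac{(e^\sigma u-e^{-\sigma}v)^2}{4H''}\le-\frac{(uv)^-}{H''},$$

so part 2 follows from (4).

Finally, $g_a=e^\sigma/2$ and $g_b=e^{-\sigma}/2$. If $\sigma\ge2$, then $H'=0$ gives $e^{-\sigma}b/2\ge\eta te^{-\sigma/2}/4$, that is, $e^\sigma\le(2b/(\eta t))^2$. The case $\sigma\le-2$ is symmetric, and part 3 follows. □

For $\beta>0$ and $z=(x,y)\in\Omega$, define

$$L(z,t):=\sum_ig(x_i,y_i,t),\qquad G(z,t):=(1+\beta)t^\beta x^Ty-\beta t^{1+\beta}L(z,t),$$

$$\psi_{\beta,\eta}(z):=\sup_{t>0}G(z,t).$$

**Theorem 4.1** *Let $\beta>0$, $\eta\ge0$ and $R:=1+2\eta+\sqrt{n(1+16\eta)}$. Then $\psi_{\beta,\eta}$ is a complementarity function on $\Omega$, homogeneous of degree $2+\beta$. It is convex for $P_*(\kappa)$ whenever*

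$$\frac{4\kappa}{1+4\kappa}\le\frac{\beta}{(1+\beta)R}.\tag{5}$$

*If $\eta>0$ and $\beta>1$, then it is continuously differentiable on $\Omega$.*

*Proof* Write $\psi=\psi_{\beta,\eta}$ and $r_i=\sqrt{x_iy_i}$. Homogeneity follows from that of $g$. On $\Gamma$, we have $G\le0$ and $G\to0$ as $t\to0$, so $\psi=0$.

Let $z\in\Omega\setminus\Gamma$. Then $G>0$ for small $t$, and

$$G_t=\beta(1+\beta)t^{\beta-1}\big(x^Ty-P(t)\big),\qquad P(t):=tL+\frac{t^2L_t}{1+\beta}.$$

By Lemma 4.1, or trivially if $\eta=0$,

$$P'(t)=L+tL_t+\frac{t(2L_t+tL_{tt})}{1+\beta}\ge L>0,$$

and $P$ increases from $0$ to $\infty$. So the supremum is positive and is attained at the unique root $t=t(z)$ of $P(t)=x^Ty$. This root is continuous on $\Omega\setminus\Gamma$ and smooth in the interior of $\Omega$. If $\eta>0$, it is smooth on all of $\Omega\setminus\Gamma$.

We have $n\eta\,t(z)^2\le x^Ty$ if $\eta>0$, and $t(z)=x^Ty/\sum_ir_i\le\sqrt{x^Ty}$ if $\eta=0$. In both cases, there is a constant $C'$ with

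$$0\le\psi(z)\le C'(x^Ty)^{1+\beta/2}.\tag{6}$$

Thus $\psi$ is continuous on $\Omega$, and it is a complementarity function.

To prove convexity, fix an interior point $z$ and put $t=t(z)$. The equation $x^Ty=P(t)$ and part 1 of Lemma 4.1, which is trivial for $\eta=0$, give

$$\sum_ir_i^2\le t\sum_ir_i+4n\eta t^2,\qquad\text{that is,}\qquad\sum_i\Big(r_i-\frac t2\Big)^2\le\frac{n(1+16\eta)t^2}4.$$

In particular,

$$r_i+\eta t\le\frac{Rt}2\quad\text{for all }i.\tag{7}$$

Let $Q(u,v)\ge0$. With $t$ held fixed, $\psi\ge G(\cdot,t)$, and equality holds at $z$. So the second derivative of $\psi$ at $z$ in the direction $(u,v)$ is at least that of $G(\cdot,t)$. By (2) or Lemma 4.1, and then by (7) and (5), the latter is at least

$$\begin{aligned}
2(1+\beta)t^\beta u^Tv+\beta t^{1+\beta}\sum_i\frac{(u_iv_i)^-}{r_i+\eta t}
&\ge2(1+\beta)t^\beta\Big[u^Tv+\frac{K-1}K\sum_i(u_iv_i)^-\Big]\\
&=\frac{2(1+\beta)t^\beta}K\,Q(u,v)\ \ge\ 0.
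\end{aligned}$$

Hence $\psi$ is convex on every interior segment whose direction satisfies $Q\ge0$. Translating by $\delta(\mathbf 1,\mathbf 1)$ and letting $\delta\to0$ extends this to all such segments in $\Omega$. These include every segment with direction $(u,Mu)$, where $M\in P_*(\kappa)$.

Finally, let $\eta>0$ and $\beta>1$. By (6), $\psi$ is differentiable at each point of $\Gamma$, with zero gradient. Off $\Gamma$, we have $\nabla\psi(z)=\nabla_zG(z,t(z))$. By part 3 of Lemma 4.1, this is $O(t(z)^{\beta-1})$ on bounded sets. So it tends to zero as $z$ approaches a point of $\Gamma$. □

**Corollary 4.1** *If $\kappa<1/(4\sqrt n)$, then some continuously differentiable homogeneous complementarity function on $\Omega$ is convex, and hence pseudoconvex, for $P_*(\kappa)$.*

*Proof* The assumption says that $4\kappa/(1+4\kappa)<1/(1+\sqrt n)$. So (5) holds for large $\beta$ and small $\eta>0$. □

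**Corollary 4.2** *Let $\beta>0$ and $4\kappa\le\beta/(1+(1+\beta)\sqrt n)$. Then the function*

$$\psi_{\beta,0}(x,y)=\frac{(x^Ty)^{1+\beta}}{\big(\sum_i\sqrt{x_iy_i}\big)^\beta},$$

*with the value $0$ on $\Gamma$, is a complementarity function on $\Omega$ that is convex for $P_*(\kappa)$.*

*Proof* For $\eta=0$, we have $t(z)=x^Ty/\sum_ir_i$, and the assumption is equivalent to (5). □

The case $\beta=1$ is (1). The next example shows that these results are not a rescaled form of the monotone case.

**Example 4.1** For $\tau>2$, let

$$M_\tau=\begin{pmatrix}1&\tau&0\\0&1&\tau\\\tau&0&1\end{pmatrix}.$$

For a positive diagonal $D$, the values of $u^TDM_\tau u$ at the three cyclic shifts of $(1,-1,0)$ add up to $(2-\tau)\operatorname{tr}D<0$. If $D_1M_\tau D_2$ were monotone for positive diagonal $D_1,D_2$, then $D_2^{-1}D_1M_\tau$ would be monotone too. So no such scaling exists.

To bound the handicap, put $p=u\circ M_\tau u$. If the entries of $u$ have the same sign, then $p\ge0$. Otherwise, after a cyclic shift and a change of sign, $u=(a,b,-c)$ with $a,b,c\ge0$. For $s=a+b$ and $\mu=\min\{s,c\}$, we have

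$$\sum_ip_i\ge s^2+c^2-\tau sc\ge-\Big(\frac{\tau^2}4-1\Big)\mu^2,$$

$$\sum_ip_i^+\ge p_1+p_3^+\ge\mu\big(a+(\mu-\tau a)^+\big)\ge\frac{\mu^2}\tau.$$

Hence $M_\tau\in P_*(\kappa)$ for $4\kappa=\tau(\tau^2/4-1)$. For $\tau=2.1$, this number is $0.21525<1/(1+2\sqrt3)$. So (1) is convex on the feasible set for $M_{2.1}$ and every $q$. Direct sums with an identity matrix, with $\tau$ close to $2$, give such examples for every $n\ge3$.

**Remark 4.1** If $DM\in P_*(\kappa)$ for a positive diagonal $D$, then one may use $\psi_{\beta,\eta}(x,Dy)$. So, once a suitable row scaling is known, Corollary 4.1 covers every matrix whose optimized handicap, in the sense of [8], is less than $1/(4\sqrt n)$.

## 5 Star-Convexity and Homogeneous Merit Functions

Here we require convexity only on segments that end at a solution, as in [12]. For this property, both the range of $\kappa$ and the degree of homogeneity can be found exactly.

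**Definition 5.1** A complementarity function on $\Omega$ is *star-quasiconvex for $\mathcal M$* iff

$$\Psi_{M,q}(\lambda x+(1-\lambda)x^*)\le\Psi_{M,q}(x)$$

for all $M\in\mathcal M$, all $q$, all feasible $x$, all solutions $x^*$ and all $\lambda\in[0,1]$. It is *star-convex for $\mathcal M$* iff the same holds with $\lambda\Psi_{M,q}(x)$ on the right.

Put

$$\gamma:=1-\frac{4\kappa(n-1)}n,\qquad c:=1-\frac1K.$$

For $\kappa>0$ and $w\in\mathbb R^n_+\setminus\{0\}$, let $N(w)$ be the unique number greater than $c\max_iw_i$ such that

$$\prod_i\Big(1-\frac{cw_i}{N(w)}\Big)=\Big(1-\frac cn\Big)^n.\tag{8}$$

Set $N(0)=0$. For $\kappa=0$, let $N(w)=\sum_iw_i$. In both cases, $N$ is continuous, homogeneous of degree one, and smooth and positive away from the origin.

**Lemma 5.1** *Let $z\in\Omega$, $z^*\in\Gamma$ and $Q(z-z^*)\ge0$. Let $w(\lambda)$ be the vector of products $x_iy_i$ at the point $\lambda z+(1-\lambda)z^*$. Then*

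$$N(w(\lambda))\le\lambda^\gamma N(w(1))\qquad\text{for }0<\lambda\le1.$$

*Proof* Write $z=(x,y)$, $z^*=(x^*,y^*)$, $w=x\circ y$ and $p=x\circ y^*+x^*\circ y\ge0$. Then

$$w(\lambda)=\lambda^2w+\lambda(1-\lambda)p,\qquad(x-x^*)\circ(y-y^*)=w-p.$$

Let $I=\{i:p_i>w_i\}$ and $w_I=\sum_{i\in I}w_i$. The assumption on $Q$ reads

$$\sum_{i\in I}p_i+K\sum_{i\notin I}p_i\le K\Big(\sum_iw_i-cw_I\Big).\tag{9}$$

If $w=0$, then $p=0$ and the result is trivial. Otherwise, we claim that

$$\nabla N(w)^Tp\le(2-\gamma)N(w).\tag{10}$$

For $\kappa=0$, this is (9). For $\kappa>0$, we may assume by homogeneity that $N(w)=1$. Differentiating (8) gives

$$\frac{\partial N}{\partial w_i}=\frac1{A(1-cw_i)},\qquad A:=\sum_j\frac{w_j}{1-cw_j}=\frac1c\Big(\sum_j\frac1{1-cw_j}-n\Big).$$

Apply the arithmetic–geometric mean inequality to the factors in (8), and then to their reciprocals. This gives $\sum_iw_i\le1$ and $A\ge1/(1-c/n)$.

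For $i\in I$, we have $1-cw_i\ge1-cw_I$. For $i\notin I$, we have $1-cw_i\ge1/K\ge(1-cw_I)/K$. So (9) yields $\sum_ip_i/(1-cw_i)\le K$. Therefore $\nabla N(w)^Tp\le K(1-c/n)=2-\gamma$, which is (10).

Let $f(\lambda)=N(w(\lambda))$. Since $w'(1)=2w-p$, Euler's identity and (10) give $f'(1)\ge\gamma f(1)$. The same argument with $\lambda z+(1-\lambda)z^*$ in place of $z$ gives $\lambda f'(\lambda)\ge\gamma f(\lambda)$. Hence $\lambda^{-\gamma}f(\lambda)$ is nondecreasing. □

**Theorem 5.1**

1. *Some complementarity function on $\Omega$ is star-quasiconvex for $P_*(\kappa)$ if and only if $\kappa\le n/(4(n-1))$.*
2. *Let $\alpha>0$. Some complementarity function on $\Omega$ is homogeneous of degree $\alpha$ and star-convex for $P_*(\kappa)$ if and only if $\alpha\gamma\ge2$.*

*Proof* The condition in part 1 means $\gamma\ge0$. By Lemma 5.1, the function $N(x\circ y)$ proves sufficiency in part 1, and $N(x\circ y)^{\alpha/2}$ proves it in part 2.

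For necessity, let $z=(\mathbf 1,\mathbf 1)$ and $1<\tau<1+K(n-1)=n(2-\gamma)$. List the $2n$ points $(\tau e_i,0)$ and $(0,\tau e_i)$ of $\Gamma$ as $z_1^*,\dots,z_{2n}^*$. Each satisfies $Q(z-z_k^*)=K(n-1)+1-\tau>0$. For $\delta>0$ and $k=0,\dots,2n$, put

$$z_k:=\frac{z+\delta(z_1^*+\dots+z_k^*)}{1+k\delta}.$$

Then $z_k=\lambda_kz_{k-1}+(1-\lambda_k)z_k^*$, where $\lambda_k=(1+(k-1)\delta)/(1+k\delta)$. Moreover,

$$z_{2n}=\rho z,\qquad\rho:=\frac{1+\delta\tau}{1+2n\delta}.$$

For small $\delta$, continuity gives $Q(z_{k-1}-z_k^*)>0$ for all $k$. So Lemma 2.1 applies to each of these segments and to their positive multiples.

Suppose that $\psi$ is star-quasiconvex and $\gamma<0$. We can choose $\tau>2n$, so that $\rho>1$. The chain gives $\psi(\rho\lambda z)\le\psi(\lambda z)$ for all $\lambda>0$. Hence $\psi(z)\le\psi(\rho^{-j}z)\to0$ as $j\to\infty$, which contradicts $z\notin\Gamma$.

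If $\psi$ is star-convex and homogeneous of degree $\alpha$, the chain gives $\rho^\alpha\le1/(1+2n\delta)$. Letting $\delta\to0$, we obtain $\alpha(2n-\tau)\ge2n$. Letting $\tau\to n(2-\gamma)$ gives $\alpha\gamma\ge2$. □

## 6 Quasiconvexity on the Feasible Set

We now show that the order $n^{-1/2}$ in Corollary 4.1 is optimal, even for quasiconvexity. As in Sect. 5, we join a point to a larger multiple of itself. This time we use a point whose coordinates have many different sizes, and two segments suffice.

**Lemma 6.1** *Let $m\ge1$ be an integer with $\nu:=2^{m+1}-1\le n$, and suppose that*

$$K(\nu-2m-1)>\nu+1+\sqrt{8\nu}.\tag{11}$$

*Then no complementarity function on $\Omega$ is quasiconvex for $P_*(\kappa)$.*

*Proof* Suppose that $\psi$ is such a function. By Lemma 2.1,

$$\psi\le\max\{\psi(z),\psi(z')\}\ \text{ on }[z,z'],\quad\text{whenever }z,z'\in\Omega\text{ and }Q(z-z')>0.\tag{12}$$

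We use only (12), continuity and the zero set of $\psi$. Setting the last $n-\nu$ pairs $(x_i,y_i)$ equal to zero, we may assume that $n=\nu$.

Permutations of the pairs and exchanges $x_i\leftrightarrow y_i$ generate a finite linear group that preserves $\Omega$, $\Gamma$ and $Q$. Replacing $\psi$ by the maximum of its compositions with the elements of this group, we may assume that $\psi$ is invariant under it.

*Step 1: the point.* Put $h=\sqrt{2/\nu}$ and $\sigma=2+h$. Define

$$a_m=1,\qquad a_k=\sigma a_{k+1}-1\quad(0\le k<m),\qquad s=\sigma a_0-2.$$

Since $a_k-1=\sigma(a_{k+1}-1)+h$, we have $a_k\ge1$ and

$$s=h(1+\sigma+\dots+\sigma^m).\tag{13}$$

Divide the $\nu$ indices into levels $0,\dots,m$, where level $k$ has $2^k$ indices and the index $1$ is in level $m$. Let $r_i=a_k$ on level $k$, and put

$$z=(r,r),\qquad S=\sum_ir_i,\qquad W=\sum_ir_i^2,\qquad V=\sum_i(r_i-1)^2=W-2S+\nu.$$

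*Step 2: an averaging segment.* Let $z'=(r+se_1,r)$. Match the $2^m-1$ indices of levels $0,\dots,m-1$ with the $2^m-1$ indices of level $m$ other than $1$. Obtain $z''$ from $z'$ by exchanging all matched pairs, and by exchanging $x_1$ with $y_1$. Then $z''$ lies in the orbit of $z'$, and

$$Q(z'-z'')=2KV-s^2.\tag{14}$$

The midpoint of $z'$ and $z''$ has the form $(\tilde r,\tilde r)$. Here $\tilde r_1=1+s/2=\sigma a_0/2$. For each $k<m$, there are $2^{k+1}$ further entries equal to $(a_k+1)/2=\sigma a_{k+1}/2$. Thus $\tilde r$ is a permutation of $(\sigma/2)r$.

Comparing the sums and the sums of squares of these two vectors gives

$$s=hS,\qquad\frac{\sigma^2}4W=W+s+\frac{s^2}4-\frac V2.$$

Substituting $W=V+2S-\nu$ and $\sigma^2-4=h(4+h)$, we obtain

$$(\sigma^2-2)V=s^2-hs-h(4+h)(S-\nu).\tag{15}$$

By (13), $S=\sum_{k=0}^m\sigma^k$. Bernoulli's inequality gives $\nu\ge(2/\sigma)^mS\ge(1-mh/\sigma)S$, so $S-\nu\le ms/\sigma$. Also, $4+h\le2\sigma$ and $s\ge h\nu$. Hence (15) implies

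$$(\sigma^2-2)V\ge s^2-(2m+1)hs\ge s^2\,\frac{\nu-2m-1}\nu.$$

Since $\sigma^2-2=2(\nu+1+\sqrt{8\nu})/\nu$, assumption (11) yields

$$2KV>s^2.\tag{16}$$

By (12), (14) and the invariance of $\psi$,

$$\psi\Big(\frac{\lambda\sigma}2z\Big)\le\psi(\lambda z')\quad\text{for all }\lambda>0.\tag{17}$$

*Step 3: a segment ending in $\Gamma$.* We have $W\ge V+S$ and $s^2=h^2S^2\ge2S$. Therefore, by (16),

$$K(W-1)+1\ge KV+S>\frac{s^2}2+S\ge2S.$$

Choose $\tau$ with $2S<\tau<K(W-1)+1$, and let $z^*=(\tau e_1,0)\in\Gamma$. Then

$$Q(z-z^*)=K(W-1)-(\tau-1)>0.$$

For $\theta=\tau/(\tau+s)$, we have $\theta z+(1-\theta)z^*=\theta z'$. So (12) gives

$$\psi(\lambda\theta z')\le\psi(\lambda z)\quad\text{for all }\lambda>0.\tag{18}$$

Combining (17) and (18), we obtain $\psi(\rho\lambda z)\le\psi(\lambda z)$ for all $\lambda>0$, where

$$\rho:=\frac{\theta\sigma}2=\frac{1+h/2}{1+hS/\tau}>1.$$

Thus $\psi(z)\le\psi(\rho^{-j}z)\to0$ as $j\to\infty$, which contradicts $z\notin\Gamma$. □

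**Theorem 6.1** *If $\kappa\ge2/\sqrt{n-1}$, then no complementarity function on $\Omega$ is quasiconvex for $P_*(\kappa)$.*

*Proof* For $2\le n\le62$, we have $n^2<64(n-1)$, and so $\kappa>n/(4(n-1))$. Quasiconvexity implies star-quasiconvexity, so Theorem 5.1 applies.

For $n\ge63$, choose $m\ge5$ such that $\nu=2^{m+1}-1$ satisfies $\nu\le n\le2\nu$. Then $K\ge1+\sqrt{32/\nu}$ and $\sqrt{32/\nu}<3/4$. The left side of (11) therefore exceeds the right side by at least

$$\sqrt{8\nu}-(2m+2)-\tfrac34(2m+1).$$

This is positive for $m=5$, since $\sqrt{504}>20.25$, and it increases with $m$. Lemma 6.1 completes the proof. □

**Corollary 6.1** *Let $\kappa_n$ be the supremum of all $\kappa$ for which some complementarity function on $\Omega$ is convex for $P_*(\kappa)$. Then*

$$\frac1{4\sqrt n}\le\kappa_n\le\frac2{\sqrt{n-1}},\qquad\limsup_{n\to\infty}\sqrt n\,\kappa_n\le1.$$

*The same bounds hold with "pseudoconvex" or "quasiconvex" in place of "convex".*

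*Proof* The first two inequalities follow from Corollary 4.1 and Theorem 6.1. For $n\ge63$ and $\nu\le n\le2\nu$ as above, Lemma 6.1 gives

$$4\kappa_n\le\frac{\sqrt{8\nu}+2m+2}{\nu-2m-1}\le\frac{4+o(1)}{\sqrt n}.\qquad\square$$

## 7 Conclusions

Monotonicity up to a fixed scaling is the limit of generalized convexity for unconstrained merit functions that serve an invariant matrix class. It is not the limit on the feasible set. There, a single continuously differentiable function turns every $P_*(\kappa)$ problem into a convex program when $\kappa<1/(4\sqrt n)$, and quasiconvexity can enlarge this range by at most a constant factor. Star-quasiconvexity reaches exactly to $\kappa=n/(4(n-1))$. We have determined the order of $\kappa_n$, but its exact value remains open.
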